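# Robust 1-Bit Matrix Completion without Spectral Norm Estimates

Claude

*Autonomous unpublished manuscript*

**Abstract**

In robust 1-bit matrix completion, a low-rank matrix is estimated from a few binary observations whose signs may have been flipped. Shen, Awasthi and Li showed that a constrained maximum likelihood estimator has mean squared error $\mathcal O(\sqrt{r(d_1+d_2)/n})$, given $n$ observations of a $d_1\times d_2$ matrix of rank $r$. The known proof rests on a sharp theorem about the spectral norm of sparse random matrices. We give a short, self-contained proof in which that theorem is replaced by a truncation and Jensen's inequality for one Gaussian integral. The proof gives explicit constants and does not need the hypothesis $n\ge(d_1+d_2)\log(d_1d_2)$.

## 1 Introduction

A recommender system often learns only whether a user liked an item, and only for a small share of the user–item pairs. Estimating the underlying real-valued preferences from such data is known as 1-bit matrix completion. Davenport, Plan, van den Berg and Wootters [8] bounded the error of maximum likelihood under constraints on the nuclear norm and on the entries. Shen, Awasthi and Li [19] treated observations that are also flipped at random. Their main theorem [19, Theorem 1] is the bound of [8, Theorem 1] for a link function that accounts for the flips.

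The hard step is to control the log-likelihood uniformly over the feasible set without losing a logarithm. In [8], symmetrization and contraction are applied to a high moment of the deviation, which reduces it to a high moment of the spectral norm of a sparse sign matrix. Seginer's theorem [17], proved by a delicate count of closed walks, reduces this to moments of the largest row and column norms. These are then estimated from tail bounds. The proof outlined in [19] relies on the same concentration lemma. One can substitute the bounds of Bandeira and van Handel [2] for Seginer's theorem, but the difficulty then remains inside a result proved by the moment method. We ask whether a spectral norm estimate is needed at all.

**Contribution.** We show that it is not. The new step is the proof of Lemma 2, which uses the entrywise constraint that is discarded when one passes to the spectral norm. This constraint makes it cheap to delete the few rows and columns in which a feasible matrix has long factor vectors. What remains is a block of a Gaussian covariance matrix, and Jensen's inequality handles all such blocks at once. The rest of the argument needs only a mean, a variance and Chebyshev's inequality. We include these standard steps as well, so no result from the references is assumed. The lower bound in [19] is a separate statement, which we do not revisit.

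### 1.1 Related Work

The closest work is [8]. We keep its plan of comparing the deviation of the likelihood with its expected loss. Rademacher averages of nuclear-norm balls were studied in [20, 9] through the spectral norm, with an extra logarithmic factor. For max-norm balls, Grothendieck's inequality avoids the logarithm [20], and Cai and Zhou [5] used this in the 1-bit setting. Their estimator has a smaller feasible set than the one considered here. The faster rates for exactly low-rank matrices in [3, 12] also concern different estimators.

Both parts of our proof of Lemma 2 have precedents. Separating heavy from light contributions goes back to Kahn and Szemerédi [10], and Shamir and Shalev-Shwartz [18] used boundedness to handle heavy entries in trace-norm learning. Trimming overfull rows and columns is known to repair the spectral norm of a sparse matrix [11, 13]. Those deeper theorems offer another route to estimates like Lemma 2, so it is the proof that we put forward as new.

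Our use of Jensen's inequality is a form of the PAC-Bayesian method, which was applied to random matrices and tensors in [16, 6, 21, 1]. Encoding a matrix as a Gaussian covariance with the identity added is the idea behind Christiano's log-determinant regularizer [7]. That regularizer removes a logarithm in online matrix prediction; see also [15]. The proof of Lemma 3 consists of the textbook symmetrization, contraction and Efron–Stein arguments [14, 4].

**Notation.** We write $\|X\|_F$, $\|X\|_*$ and $\|X\|_\infty$ for the Frobenius norm, the nuclear norm and the largest absolute entry of $X$. The inner product is $\langle S,X\rangle=\sum_{i,j}S_{ij}X_{ij}$, and $|z|$ is the Euclidean length of a vector $z$. Throughout,
$$d=d_1+d_2,\qquad p=\frac{n}{d_1d_2}\in(0,1].$$

## 2 Problem Setup

Let $M\in\mathbb R^{d_1\times d_2}$ be unknown and let $f:\mathbb R\to[0,1]$ be differentiable. The sign $Y_{ij}$ equals $+1$ with probability $f(M_{ij})$. For $(i,j)$ in a random set $\Omega$ we observe $Y'_{ij}=\delta_{ij}Y_{ij}$. Here $\delta_{ij}$ is a sign that equals $-1$ with a possibly random probability $\tau\in[0,1/2)$. As in [19], the flips are independent, so a random $\tau$ is drawn afresh for each entry. The $Y_{ij}$, the $\delta_{ij}$ and $\Omega$ are mutually independent. With $a=\mathbb E[\tau]$, we have
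$$\Pr(Y'_{ij}=1)=g(M_{ij}),\qquad g=(1-2a)f+a.$$

The assumptions are those of [19].

- $(A1)$ Each index belongs to $\Omega$ independently with probability $p$.
- $(A2)$ $\|M\|_\infty\le\alpha$.
- $(A3)$ $\|M\|_*\le\alpha\sqrt{rd_1d_2}$.

In [19], $r$ is the rank of $M$. The case $r=0$ is trivial, and we allow any real $r\ge1$. The estimator $\widehat M$ is any maximizer of
$$L(X)=\sum_{(i,j)\in\Omega}\Big[\mathbf 1_{\{Y'_{ij}=1\}}\log g(X_{ij})+\mathbf 1_{\{Y'_{ij}=-1\}}\log\big(1-g(X_{ij})\big)\Big]$$
over the set
$$\mathcal K=\Big\{X:\ \|X\|_\infty\le\alpha,\ \|X\|_*\le\alpha\sqrt{rd_1d_2}\Big\}.$$
We do not assume that $L$ is concave.

## 3 Main Results

The link function enters through
$$\rho_\alpha^+=\sup_{|x|\le\alpha}\frac{|g'(x)|}{g(x)(1-g(x))},\qquad \rho_\alpha^-=\sup_{|x|\le\alpha}\frac{g(x)(1-g(x))}{g'(x)^2}.$$
We assume that both are well defined and finite, since otherwise there is nothing to prove. In particular, $0<g<1$ on $[-\alpha,\alpha]$.

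### 3.1 Upper Bound

**Theorem 1 (Upper Bound).** *Under $(A1)$–$(A3)$ and the observation model of Section 2, with probability at least $1-\frac1{r(d_1+d_2)}$,*
$$\frac1{d_1d_2}\big\|\widehat M-M\big\|_F^2\le128\,\alpha\,\rho_\alpha^+\rho_\alpha^-\sqrt{\frac{r(d_1+d_2)}{n}}.$$

This is [19, Theorem 1] with $\mathrm C_1=1$, $\mathrm C_2=128\alpha$ and no lower bound on $n$.

The factor $\alpha$ is missing from the printed statement in [19], although it appears in Lemma 3 there and in [8, Theorem 1]. It cannot be absorbed into an absolute constant. To see this, take the logistic link, $\tau=0$, $r=1$, $p=1$ and $d_1=d_2$ large, so that $\widehat M$ is unique. Replace $(M,\alpha,f)$ by $(sM,s\alpha,f(\cdot/s))$. The law of the data is unchanged, the squared error is multiplied by $s^2$, and $\rho_\alpha^+\rho_\alpha^-$ is multiplied only by $s$. As $s\to\infty$, a bound without $\alpha$ would force $\Pr(\widehat M=M)>0$ for every rank-one $M\in\mathcal K$. This is impossible, because $\widehat M$ takes finitely many values.

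To read off the effect of the flips, note that $g-\frac12=(1-2a)(f-\frac12)$. Hence $f(1-f)\le g(1-g)\le\frac14$, and
$$\rho_\alpha^+\rho_\alpha^-\le\frac1{4(1-2a)}\,\sup_{[-\alpha,\alpha]}\frac{|f'|}{f(1-f)}\ \sup_{[-\alpha,\alpha]}\frac1{(f')^2}.$$
For fixed $\alpha$ and fixed target accuracy, $n=\mathcal O\big((1-2a)^{-2}rd\big)$ samples therefore suffice for each of the logistic, probit and Laplacian links.

### 3.2 Proof Outline

We deduce Theorem 1 from three lemmas, which are proved in full in the appendices. Let $\omega_{ij}=\mathbf 1_{\{(i,j)\in\Omega\}}$, let $\varepsilon_{ij}$ be uniform signs independent of each other and of the data, and put $S_{ij}=\varepsilon_{ij}\omega_{ij}$. The first lemma takes the place of the spectral norm estimate.

**Lemma 2.** $\displaystyle\ \mathbb E\sup_{X\in\mathcal K}\langle S,X\rangle\le15\,\alpha\sqrt{rnd}.$

Now number the entries by a single index $k=1,\dots,d_1d_2$. For $|x|\le\alpha$ define
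$$\ell_k(x)=\omega_k\Big[\mathbf 1_{\{Y'_k=1\}}\log\frac{g(x)}{g(M_k)}+\mathbf 1_{\{Y'_k=-1\}}\log\frac{1-g(x)}{1-g(M_k)}\Big],\qquad \bar\ell_k(x)=\mathbb E\,\ell_k(x).$$
The random functions $\ell_k$ are independent, and $\sum_k\ell_k(X_k)=L(X)-L(M)$. Set
$$G=\sup_{X\in\mathcal K}\sum_k\big(\ell_k(X_k)-\bar\ell_k(X_k)\big).$$
The other two lemmas are standard.

**Lemma 3.** $\displaystyle\ \mathbb E\,G\le2\rho_\alpha^+\,\mathbb E\sup_{X\in\mathcal K}\langle S,X\rangle\ $ *and* $\ \operatorname{Var}G\le(2\alpha\rho_\alpha^+)^2n$.

**Lemma 4.** *For all $k$ and $|x|\le\alpha$, we have* $\ \bar\ell_k(x)\le-p\,(x-M_k)^2/(4\rho_\alpha^-)$.

*Proof of Theorem 1.* Since $M\in\mathcal K$, we have $\sum_k\ell_k(\widehat M_k)\ge0$. Lemma 4 then gives
$$G\ge-\sum_k\bar\ell_k(\widehat M_k)\ge\frac{n}{4\rho_\alpha^-}\cdot\frac{\|\widehat M-M\|_F^2}{d_1d_2}.$$
By Lemmas 2 and 3, $\mathbb E\,G\le30\alpha\rho_\alpha^+\sqrt{rnd}$. By Chebyshev's inequality, $G$ exceeds its mean by more than $2\alpha\rho_\alpha^+\sqrt{rnd}$ with probability at most $1/(rd)$. Outside this event $G\le32\alpha\rho_\alpha^+\sqrt{rnd}$, and the theorem follows. ∎

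## 4 Conclusion

The error bound for robust 1-bit matrix completion has an elementary proof that is valid at every sample size. The saving comes from using both constraints of the estimator when bounding the deviation of the likelihood. For the same reason, the argument does not cover the estimator without an entrywise constraint that is studied in [8, Theorem 2].

## A Proof of Lemma 2

Since $r\ge1$, division by $\alpha\sqrt r$ maps $\mathcal K$ into the corresponding set for $\alpha=r=1$. So assume $\alpha=r=1$. If $n<d$, then $\langle S,X\rangle\le|\Omega|$ and $\mathbb E|\Omega|=n\le\sqrt{nd}$, which suffices. Otherwise put
$$t=\sqrt{n/d}\ge1,\qquad\lambda=\frac1{8t},\qquad\text{so that}\quad dt=\frac nt=\sqrt{nd}.$$

**Two random variables that do not depend on $X$.** Let $N_i$ and $N'_j$ count the elements of $\Omega$ in row $i$ and in column $j$, and set
$$R=\sum_i\Big|N_i-\frac n{d_1}\Big|+\sum_j\Big|N'_j-\frac n{d_2}\Big|.$$
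The variance of a binomial variable is at most its mean, so $\mathbb E R\le\sqrt{nd_1}+\sqrt{nd_2}\le2\sqrt{nd}$.

For $z=(x,y)\in\mathbb R^{d_1}\times\mathbb R^{d_2}$, set
$$F(z)=\lambda\,x^\top Sy-p\sum_{i,j}\big(\cosh(\lambda x_iy_j)-1\big),\qquad Z=(2\pi)^{-d/2}\int_{\mathbb R^d}e^{F(z)-|z|^2/2}\,dz.$$
The entries of $S$ are independent, and $\mathbb E e^{sS_{ij}}=1+p(\cosh s-1)\le e^{p(\cosh s-1)}$ for all real $s$. Hence $\mathbb E e^{F(z)}\le1$ for every $z$. It follows that $\mathbb EZ\le1$, and so $\mathbb E\log Z\le0$.

**Truncation.** Fix a realization of $S$ and any $X\in\mathcal K$. Take a singular value decomposition $X=P\Sigma Q^\top$, and put $U=(d_1/d_2)^{1/4}P\Sigma^{1/2}$ and $V=(d_2/d_1)^{1/4}Q\Sigma^{1/2}$. Then
$$X=UV^\top,\qquad\|U\|_F^2\le d_1,\qquad\|V\|_F^2\le d_2.$$
Replace by zero every row of $U$ or $V$ whose squared length exceeds $t$. Call the results $\widetilde U$ and $\widetilde V$, and let $\widetilde X=\widetilde U\widetilde V^\top$. This matrix is $X$ with at most $d_1/t$ rows and at most $d_2/t$ columns set to zero. Since $\|X\|_\infty\le1$, the quantity $\langle S,X-\widetilde X\rangle$ is at most the number of elements of $\Omega$ in those rows and columns. Thus
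$$\langle S,X-\widetilde X\rangle\le\frac{d_1}t\cdot\frac n{d_1}+\frac{d_2}t\cdot\frac n{d_2}+R=2\sqrt{nd}+R.\tag{1}$$

**Jensen's inequality.** Stack $\widetilde U$ above $\widetilde V$ to form a matrix $W$ with $d$ rows. Let $q$ be the density of $\mathcal N(0,I_d+WW^\top)$, and let $\mathbb E_q$ denote integration over $z=(x,y)$ against $q$. The covariance matrix has determinant at least $1$, trace at most $2d$, and off-diagonal block $\widetilde X$. Therefore
$$q\le(2\pi)^{-d/2},\qquad\mathbb E_q|z|^2\le2d,\qquad\mathbb E_q\,x^\top Sy=\langle S,\widetilde X\rangle.\tag{2}$$

The variances $\sigma_i^2=\mathbb E_qx_i^2$ and $\nu_j^2=\mathbb E_qy_j^2$ are at most $1+t\le2t$, so $2\lambda\sigma_i\nu_j\le\frac12$. By Cauchy–Schwarz and the formula for Gaussian moments,
$$\mathbb E_q(x_iy_j)^{2m}\le(4m-1)!!\,(\sigma_i\nu_j)^{2m}\le(2m)!\,(2\sigma_i\nu_j)^{2m}.$$
Summing the series for $\cosh$ gives
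$$\mathbb E_q\cosh(\lambda x_iy_j)-1\le\sum_{m\ge1}(2\lambda\sigma_i\nu_j)^{2m}\le6\lambda^2\sigma_i^2\nu_j^2.$$
Since $\sum_i\sigma_i^2\le2d_1$ and $\sum_j\nu_j^2\le2d_2$, we obtain $\mathbb E_qF\ge\lambda\langle S,\widetilde X\rangle-24\lambda^2n$. Now (2) and Jensen's inequality yield
$$\log Z\ \ge\ \log\mathbb E_q\,e^{F(z)-|z|^2/2}\ \ge\ \mathbb E_qF-d\ \ge\ \lambda\langle S,\widetilde X\rangle-24\lambda^2n-d.$$
Dividing by $\lambda$,
$$\langle S,\widetilde X\rangle\le8t\log Z+\frac{3n}t+8dt=8t\log Z+11\sqrt{nd}.\tag{3}$$

The right-hand sides of (1) and (3) do not depend on $X$. Adding them gives
$$\sup_{X\in\mathcal K}\langle S,X\rangle\le13\sqrt{nd}+R+8t\log Z,$$
and the expectation of the right-hand side is at most $15\sqrt{nd}$. ∎

## B Proofs of Lemmas 3 and 4

*Proof of Lemma 3.* On $[-\alpha,\alpha]$, the derivatives of $\log g$ and $\log(1-g)$ are at most $\rho_\alpha^+$ in absolute value. So $\ell_k$ is $\rho_\alpha^+\omega_k$-Lipschitz. Since $\ell_k(M_k)=0$, we also have $|\ell_k|\le2\alpha\rho_\alpha^+\omega_k$.

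For the mean, let $(\ell_k^*,\omega_k^*)_k$ be an independent copy of $(\ell_k,\omega_k)_k$. The functions $h_k=\ell_k-\ell_k^*$ are independent and symmetrically distributed, and $h_k$ is $c_k$-Lipschitz with $c_k=\rho_\alpha^+(\omega_k+\omega_k^*)$. By Jensen's inequality and symmetry,
$$\mathbb E\,G\le\mathbb E\sup_{X\in\mathcal K}\sum_kh_k(X_k)=\mathbb E\sup_{X\in\mathcal K}\sum_k\varepsilon_kh_k(X_k).$$
Condition on everything except $\varepsilon_k$. For any bounded function $A$ on $\mathcal K$,
$$\begin{aligned}\mathbb E_{\varepsilon_k}\sup_X\big[A(X)+\varepsilon_kh_k(X_k)\big]&=\tfrac12\sup_{X,X'}\big[A(X)+A(X')+h_k(X_k)-h_k(X'_k)\big]\\&\le\tfrac12\sup_{X,X'}\big[A(X)+A(X')+c_k|X_k-X'_k|\big]\\&=\mathbb E_{\varepsilon_k}\sup_X\big[A(X)+\varepsilon_kc_kX_k\big].\end{aligned}$$
The last step drops the absolute value, which is allowed because $X$ and $X'$ can be swapped. Applying this for each $k$ in turn gives
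$$\mathbb E\,G\le\rho_\alpha^+\,\mathbb E\sup_{X\in\mathcal K}\sum_k\varepsilon_k(\omega_k+\omega_k^*)X_k\le2\rho_\alpha^+\,\mathbb E\sup_{X\in\mathcal K}\langle S,X\rangle.$$

For the variance, define $G_k$ like $G$, but with $\ell_k$ replaced by $0$ and $\bar\ell_k$ unchanged. Then $|G-G_k|\le2\alpha\rho_\alpha^+\omega_k$. The operators
$$\Delta_k=\mathbb E[\,\cdot\mid\ell_1,\dots,\ell_k]-\mathbb E[\,\cdot\mid\ell_1,\dots,\ell_{k-1}]$$
are orthogonal projections onto mutually orthogonal subspaces of $L^2$, and $\sum_k\Delta_kG=G-\mathbb E\,G$. Since $G_k$ does not involve $\ell_k$, independence gives $\Delta_kG_k=0$. Hence
$$\operatorname{Var}G=\sum_k\mathbb E\big(\Delta_k(G-G_k)\big)^2\le\sum_k\mathbb E(G-G_k)^2\le(2\alpha\rho_\alpha^+)^2n.\qquad∎$$

*Proof of Lemma 4.* On $[-\alpha,\alpha]$ write $g=\sin^2\theta$, where $\theta=\arcsin\sqrt g\in(0,\pi/2)$. Then
$$(\theta')^2=\frac{(g')^2}{4g(1-g)}\ge\frac1{4\rho_\alpha^-}.$$
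Put $\mu=M_k$. By concavity of the logarithm,
$$\begin{aligned}\bar\ell_k(x)&=2p\left[g(\mu)\log\sqrt{\frac{g(x)}{g(\mu)}}+(1-g(\mu))\log\sqrt{\frac{1-g(x)}{1-g(\mu)}}\right]\\&\le2p\log\Big(\sqrt{g(x)g(\mu)}+\sqrt{(1-g(x))(1-g(\mu))}\Big)\\&=2p\log\cos\big(\theta(x)-\theta(\mu)\big).\end{aligned}$$
We have $\log\cos s\le-s^2/2$ for $|s|<\pi/2$, and the mean value theorem gives $(\theta(x)-\theta(\mu))^2\ge(x-\mu)^2/(4\rho_\alpha^-)$. The lemma follows. ∎
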